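# Optimal One-Pass Approximation of Balanced k-Center with Small Memory and a Distance Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the balanced $k$-center problem with soft capacities, we open $k$ centers at input points, possibly with repetition, and each center may serve at most $L$ points. Mirjalali and Zarrabi-Zadeh gave one-pass algorithms for this problem and asked whether their approximation factors can be improved. We determine the best factors achievable with $\operatorname{poly}(k,\log n)$ memory in general metric spaces. Our model allows unrestricted running time, provides distances only between stored points, and requires the output centers to be stored points. Up to an arbitrarily small $\varepsilon$, the best factor is $6$ for deterministic algorithms and $4$ for randomized algorithms. Going below these values requires $2^{\Omega(k^{1/4})}$ and $2^{\Omega(k)}$ memory, respectively. Earlier work placed both factors between $2$ and $7$. We also show that deterministic algorithms reach $4+\varepsilon$ with memory exponential in $k$, but need linear memory to go below $4$, already for $k=5$. None of our algorithms violates the capacities.

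**Keywords** Balanced clustering; Streaming model; Lower bounds; Randomization; Distance oracle.

## 1 Introduction

Many clustering tasks limit the size of a cluster, because each cluster is later handed to a server or a facility. The *balanced* (or *capacitated*) *$k$-center* problem captures this requirement. We open $k$ centers among $n$ input points and assign at most $L$ points to each of them. The cost is the largest distance between a point and its center. We consider *soft* capacities, so several centers may be opened at one point.

When the points arrive in a stream, keeping good candidate centers is only part of the task. The algorithm must also decide how many centers each region receives. This depends on exactly how many discarded points can be moved from one region to another, and an error of one point can change the answer.

Mirjalali and Zarrabi-Zadeh [17] gave parallel and one-pass streaming algorithms for the problem, and asked whether their factors can be improved. We answer the streaming part of this question for general metrics, when memory is the only bounded resource.

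**Related work.** Bar-Ilan et al. [2] gave the first constant-factor approximation for balanced $k$-center. Khuller and Sussmann [14] obtained factor $5$ for soft capacities, and Bateni et al. [3] gave distributed algorithms based on mapping coresets. Ding [8] gave an offline $4$-approximation for constant $k$. It selects the centers from a greedy net and counts the points in each of the $2^k$ regions formed by the balls around them. Streaming algorithms for capacitated problems in Euclidean space appear in [9, 12].

Without capacities, Charikar et al. [5] gave a one-pass $8$-approximation. Guha [11] and McCutchen and Khuller [16] improved it to $2+\varepsilon$, and Guha showed that a factor below $2$ requires linear memory. Kale [13] studied the related matroid center problem, obtaining $7+\varepsilon$ by exhaustive search in a small summary. Lower bounds in the distance-oracle model are also known for sliding windows [7, 10].

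For balanced $k$-center in general metrics, the one-pass results of [17] include factor $O(\log n)$ with $O(k\log n)$ stored points, and factor $5\alpha+2$ with $O(\sqrt{nk})$ stored points. Here $\alpha$ is the factor of a sequential algorithm, so exhaustive search gives $7$. Applying [17, Theorem 1] to the summaries of [11, 16] gives $7+\varepsilon$ with a number of stored points independent of $n$. To our knowledge, $2$ and $7+\varepsilon$ are the best bounds implied by earlier work.

**Our results.** All results are for one pass in the distance-oracle model of Section 2.2. In particular, $n$ is known, the output is a multiset of stored points, and running time is unrestricted.

- There is a deterministic $(6+\varepsilon)$-approximation with $\operatorname{poly}(k,\log n,1/\varepsilon)$ memory (Theorem 3). Every deterministic algorithm with a factor below $6$ needs $2^{\Omega(k^{1/4})}$ memory on some streams of length $2^{O(k^{1/4})}$ (Theorem 12).
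- There is a randomized $(4+\varepsilon)$-approximation with $\operatorname{poly}(k,\log n,1/\varepsilon)$ memory (Theorem 6). Every randomized algorithm with a factor below $4$ needs $2^{\Omega(k)}$ memory on some streams of length $2^{O(k)}$ (Theorem 8).
- For fixed $\varepsilon$, a streaming version of Ding's method gives a deterministic $(4+\varepsilon)$-approximation with $O(2^k\log n)$ memory (Theorem 3). For every fixed $k\ge5$, a deterministic algorithm with a factor below $4$ must store $\Omega(n)$ points (Theorem 7).

Thus, for every factor strictly between $4$ and $6$, randomization gives a superpolynomial saving in memory. Our algorithms use exhaustive search and do not run in polynomial time. They show that the constants $4$ and $6$ in the lower bounds are exact.

## 2 Preliminaries

### 2.1 Balanced Clustering

The input is a sequence $S$ of $n\le kL$ points in a metric space with distance $d$. Repeated points are treated as separate items. For a multiset $C$ of input points, $\operatorname{cost}_S(C)$ is the least $r$ for which every point can be assigned to a center within distance $r$, with at most $L$ points per center. We write $\mathrm{OPT}=\mathrm{OPT}(S)$ for the minimum cost with $k$ centers. The clusters of an optimal solution have diameter at most $2\,\mathrm{OPT}$.

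The weighted problem of [17] reduces to this one: replace a point of integer weight $w$ by $w$ copies, and let $n$ be the total weight. Our lower bounds use only distinct, unweighted points.

### 2.2 Streaming Model

We use the distance-oracle model [7, 10, 11], and count both points and bits. An algorithm with *memory $s$* knows $n$, $k$ and $L$. Between arrivals, it holds at most $s$ input points and a state of $s$ bits.

When a point arrives, the algorithm sees the stream positions of the new and stored points, and all distances among them. It then updates its state arbitrarily and chooses which of these points to retain. A discarded point cannot be recovered. At the end, the algorithm outputs a multiset of $k$ stored points. A randomized algorithm must achieve its factor with probability at least $2/3$ on each fixed stream.

### 2.3 Guessing the Radius

A *$\beta$-test with error $\delta$* is a one-pass algorithm that is given $r>0$, and either rejects or returns $k$ centers. On each stream, with probability at least $1-\delta$, both of the following must hold: any returned solution has cost at most $\beta r$, and the test does not reject if $\mathrm{OPT}\le r$.

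The next lemma adapts the doubling technique of [5] and the restarting technique of [11, 16].

**Lemma 1.** *Let $1\le\beta\le6$ and $0<\varepsilon<1$. A $\beta$-test with memory $s$ and error $\delta$ yields a $(\beta+\varepsilon)$-approximation with memory $O(hs+k\log n)$ and failure probability at most $h\delta$, where $h=O(\varepsilon^{-1}\log(2/\varepsilon))$. The reduction is deterministic.*

*Proof.* We maintain a threshold $\lambda$, initially $0$, and a weighted set $W$ of points at pairwise distances greater than $\lambda$. A new point is merged into a point of $W$ within distance $\lambda$ if there is one, and is added to $W$ otherwise. If $|W|$ reaches $k+1$, we raise $\lambda$ to the least power of two that is at least the minimum distance in $W$. We then keep a maximal subset with pairwise distances greater than $\lambda$, and merge each other point into a kept point within distance $\lambda$.

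Among $k+1$ points, two share an optimal cluster, so $\lambda\le4\,\mathrm{OPT}$. Each change at least doubles $\lambda$, so every point is within $2\lambda$ of its representative. We remember $\lambda$ by storing the pair of points that defined it.

Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$. A power $r$ of $1+\eta$ is *active* while $\lambda/4\le r\le\lambda/\eta$. At most $h$ values are active at once. When an arrival makes $r$ active, we start a test for $r$. We feed it the previous set $W$ with multiplicities, then the new point, and then the rest of the stream. The test is dropped if $r$ becomes inactive.

Just before $r$ became active, we had $\lambda<\eta r$. Hence the input $S_r$ of this test is obtained from $S$ by moving each point by at most $2\eta r$. It follows that $\mathrm{OPT}(S_r)\le\mathrm{OPT}+4\eta r$, and that a solution of cost $\beta r$ on $S_r$ has cost at most $(\beta+2\eta)r$ on $S$. Similarly, an optimal solution for the final set $W$ has cost at most $\mathrm{OPT}(W)+2\lambda\le\mathrm{OPT}+6\lambda$ on $S$. We return the solution whose bound, $(\beta+2\eta)r$ or $\mathrm{OPT}(W)+2\lambda$, is smallest.

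Assume that none of the final tests errs. If $\mathrm{OPT}=0$, then $\lambda=0$ and the output is optimal. Otherwise, let $r$ be the least power of $1+\eta$ with $(1-4\eta)r\ge\mathrm{OPT}$. Then $r\ge\lambda/4$. Either $r$ is active at the end and its test returns a solution, or $\lambda<\eta r$. In both cases the cost is at most $(\beta+O(\eta))\,\mathrm{OPT}$. □

When describing a test, we scale distances so that $r=1$.

## 3 Deterministic Algorithms

For a set $X$ of stored points, let $X_a(p)=\{x\in X: d(p,x)\le a\}$. Recording $X_a(p)$ for every arriving point can take $2^{|X|}$ counters. We show that polynomially many counters suffice if a slack of $2$ is allowed in the radius. This is an instance of online set cover [1]. We give a direct proof by the reweighting method of Clarkson [6] and Brönnimann and Goodrich [4].

**Lemma 2.** *Let $X$ be a set of $M\ge1$ stored points, and let $a\ge0$. Suppose that a stream can be partitioned into $k$ sets of diameter at most $2$. Then a deterministic algorithm with $\operatorname{poly}(k,M)$ memory can give each point $p$, on arrival, a label $B$ with*
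$$X_a(p)\subseteq B\subseteq X_{a+2}(p),$$
*using $O(k^2M^2)$ distinct labels.*

*Proof.* A *pattern* is a pair $X'\subseteq X''\subseteq X$, and a set $B$ *fits* it if $X'\subseteq B\subseteq X''$. The pattern of $p$ is $(X_a(p),X_{a+2}(p))$. For each part $C$ of the partition, the set $B_C=\bigcup_{p\in C}X_a(p)$ fits the patterns of all points of $C$.

The algorithm records some patterns. The weight of a set $B\subseteq X$ is $2^e$, where $e$ is the number of recorded patterns that $B$ fits. A pattern is *heavy* if the sets fitting it carry at least a $1/(2k)$ fraction of the total weight. If we draw $4kM$ sets in proportion to their weights, they all miss a given heavy pattern with probability at most $\exp(-2M)$. There are only $3^M$ patterns, so some family of $4kM$ sets contains a fitting set for every heavy pattern. Such a family can be found by enumeration.

We keep a list of sets, which initially consists of such a family. If a listed set fits the pattern of an arriving point $p$, it becomes the label of $p$. Otherwise, we use the label $X_a(p)$, record the pattern of $p$, and append a family for the new weights.

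A pattern is not heavy when it is recorded, so recording it multiplies the total weight by at most $1+1/(2k)$. After $t$ records, some $B_C$ has weight at least $2^{t/k}$. Therefore $2^{t/k}\le2^M\exp(t/(2k))$, which gives $t\le4kM$. At most $(4kM+1)^2$ labels are used. □

If more than $4kM$ patterns are recorded, then $\mathrm{OPT}>1$ and we reject. If $X$ grows during the stream to at most $M$ points, we restart the procedure after each insertion. This uses $O(k^2M^3)$ labels in total.

**Theorem 3.** *There is a deterministic one-pass $(6+\varepsilon)$-approximation with $\operatorname{poly}(k,\log n,1/\varepsilon)$ memory. There is also a deterministic one-pass $(4+\varepsilon)$-approximation with $O(2^k\varepsilon^{-1}\log(2/\varepsilon)\log n)$ memory.*

*Proof.* We give a $\beta$-test for $\beta\in\{4,6\}$. An arriving point $p$ is added to $X$ if no point of $X$ is within distance $2$ of it. We reject if $|X|>k$, since then $\mathrm{OPT}>1$. Next, $p$ receives a label $B$ with $X_4(p)\subseteq B\subseteq X_\beta(p)$. For $\beta=4$ there are at most $2^k$ labels. For $\beta=6$, Lemma 2 gives $O(k^5)$ labels. We count the points with each label.

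At the end, we search for $k$ centers in $X$ such that all points can be assigned to centers in their labels, respecting the capacities. The counts suffice to decide this, and any such solution has cost at most $\beta$.

Suppose that $\mathrm{OPT}\le1$, and consider an optimal cluster. When its first point is labeled, some $x\in X$ is within distance $2$ of that point. Then $x$ is within distance $4$ of the whole cluster, and belongs to the labels of all its points. Opening one such center per cluster shows that the search succeeds. The theorem follows from Lemma 1. □

## 4 A Randomized Algorithm

We now reach factor $4$ with polynomial memory. Once a point of an optimal cluster has been stored, Lemma 2 with $a=2$ certifies that it can serve all later points of the cluster. Random sampling ensures that only a few points arrive too early for this. These points cannot be ignored, because the capacities are exact. We will show that whenever they harm one of Hall's inequalities, that inequality has a larger slack which the algorithm can detect.

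Fix $0<\delta<1$, and set
$$J=\lceil\log_2 n\rceil,\quad g=k(J+1),\quad \Gamma=\frac{2g}{\delta},\quad \theta=\frac{\delta}{kg},\quad \gamma=\frac{\theta}{2\Gamma},\quad \eta=\frac{\gamma}{kg},$$
$$\Lambda=\frac k\eta\ln\frac{kg^2}{\delta},\qquad M=g+\frac{g^2\Lambda(1+\ln n)}{\delta},\qquad R=\Big\lceil\frac2{\gamma^2}\ln\frac{2n^2}{\delta}\Big\rceil .$$

The test stores a growing set $X$ of possible centers, some of which are called *anchors*. It divides the stream into *cells* $G_q$, one for each anchor $q$, and divides each cell into *classes*. Cells, their subsets $G_{q,t}$, and classes are represented only by counters and samples. Algorithm 1 describes one update.

**Algorithm 1** Insert($p$)

1. Draw an independent *height* $h(p)\in\{0,\dots,J\}$ with $\Pr[h(p)\ge j]=2^{-j}$.
2. Let $q$ be an anchor of greatest height within distance $2$ of $p$. If there is none, or if $h(p)>h(q)$, make $p$ an anchor, add it to $X$, and set $q\leftarrow p$. Put $p$ in $G_q$.
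3. For each anchor $t$ with $d(p,t)\le4$, put $p$ in $G_{q,t}$, and independently add $p$ to $X$ with probability $\min\{1,\Lambda/|G_{q,t}|\}$.
4. Using Lemma 2, give $p$ a label $B$ with $X_2(p)\subseteq B\subseteq X_4(p)$. Put $p$ in the class $A$ indexed by $(q,B)$.
5. Update $|A|$, the counters $|A\cap G_{q,t}|$, and $R$ independent uniform samples of $A$, kept by reservoir sampling.

The test rejects if there are more than $g$ anchors, if $|X|>M$, or if the labeling procedure rejects. The samples of step 5 are not added to $X$. The memory is therefore $\operatorname{poly}(k,\log n,1/\delta)$.

At the end of the stream, consider a class $A$ with index $(q,B)$ and a point $x\in X$. Let $N(A,x)$ be the number of points of $A$ within distance $4$ of $x$. We estimate it by a value $u(A,x)$.

Call $x$ *safe* for $A$ if $x\in B$ or $d(x,q)\le2$. In this case $N(A,x)=|A|$, and we set $u(A,x)=|A|$. Otherwise, let $f$ be the fraction of the samples of $A$ within distance $4$ of $x$, and set
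$$u(A,x)=\max\{(f-\gamma/2)|A|,\ |A\cap G_{q,x}|\},$$
where $G_{q,x}=\emptyset$ if $x$ is not an anchor. The samples influence neither $X$ nor the classes. By Hoeffding's inequality and a union bound over at most $n^2$ pairs, with probability at least $1-\delta$,
$$N(A,x)-\gamma|A|\ \le\ u(A,x)\ \le\ N(A,x)\qquad\text{for all }A,x. \tag{1}$$

The test returns any $x_1,\dots,x_k\in X$ such that
$$\sum_A\Big(|A|-\max_{i\notin I}u(A,x_i)\Big)\le L|I|\qquad\text{for all }I\subseteq[k], \tag{2}$$
where an empty maximum is $0$. If there is no such tuple, it rejects. Given (1), the left side of (2) is at least the number of points that have no center $x_i$ with $i\notin I$ within distance $4$. By Hall's theorem, the returned solution then has cost at most $4$.

It remains to show that a suitable tuple exists when $\mathrm{OPT}\le1$. Fix optimal clusters $C_1,\dots,C_k$. A cluster is *hit* if one of its points is added to $X$. A point of $C_i$ is *early* if neither it nor any preceding point of $C_i$ is added to $X$. The *level* of a point of $G_q$, and of its class, is $h(q)$. Finally, let
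$$Y_{ab}=\{p\in C_a: d(p,C_b)\le2\}.$$

**Lemma 4.** *If $\mathrm{OPT}\le1$, then with probability at least $1-4\delta$ all of the following hold.*

- *(a) For every $j$, at most $\Gamma2^j$ points have level at most $j$.*
- *(b) If $Y_{ab}$ contains an anchor of height $j$, then it contains at least $\theta2^j$ points of level at most $j$.*
- *(c) Each set $G_{q,t}$ contains at most $\eta|G_{q,t}|$ early points.*
- *(d) The test does not reject before the end of the stream.*

*Proof.* We analyze the updates with the rejection rules switched off, and show that each statement fails with probability at most $\delta$.

Call a point *$j$-exposed* if, when it arrives, no anchor of height at least $j$ is within distance $2$ of it. This is decided before its height is drawn. The $j$-exposed points of height at least $j$ become anchors and are pairwise more than $2$ apart, so there are at most $k$ of them. Hence the expected number of $j$-exposed points is at most $k2^j$. Every anchor of height $j$ is $j$-exposed, so there are at most $g$ anchors.

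(a) For $j<J$, a point of level at most $j$ is $(j+1)$-exposed. The expected number of such points is thus at most $2k2^j$. This bound also holds for $j=J$, since $n\le2^J$. Apply Markov's inequality to each $j$.

(b) Fix $a,b,j$. With probability at least $1-\theta$, none of the first $\lfloor\theta2^j\rfloor$ points of $Y_{ab}$ that are $j$-exposed has height $j$ or more. These points then have level below $j$. An anchor of height $j$ in $Y_{ab}$ is a further $j$-exposed point, which gives $\lfloor\theta2^j\rfloor+1$ points of level at most $j$. There are $kg$ triples $(a,b,j)$, and $kg\theta=\delta$.

(c) Condition on the heights. This fixes the sets $G_{q,t}$. Fix $i,q,t$, and let $\nu\ge1$ be the final size of $G_{q,t}$. Each point of $G_{q,t}$ is added to $X$ independently with probability at least $\min\{1,\Lambda/\nu\}$. If more than $\eta\nu/k$ points of $C_i\cap G_{q,t}$ are early, then its first $\lfloor\eta\nu/k\rfloor+1$ points were all missed. This has probability at most $\exp(-\Lambda\eta/k)=\delta/(kg^2)$. Take a union bound over $i,q,t$.

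(d) The labeling procedure does not reject, since $\mathrm{OPT}\le1$. Step 3 adds at most $g^2\Lambda(1+\ln n)$ points in expectation, so $\Pr[|X|>M]\le\delta$. □

**Lemma 5.** *If $\mathrm{OPT}\le1$, and (1) and the statements of Lemma 4 hold, then some tuple satisfies (2).*

*Proof.* Let $t_i$ be the anchor whose cell contains the first point of $C_i$. It is present whenever a point of $C_i$ reaches step 3, and it is within distance $4$ of all of $C_i$. Thus
$$C_i\cap G_q\subseteq G_{q,t_i}\qquad\text{for every anchor }q. \tag{3}$$
If $C_i$ is hit, let $x_i$ be its first point added to $X$. Otherwise let $x_i=t_i$. For an empty cluster, choose $x_i\in X$ arbitrarily. If a point of $C_i$ is not early, then its label contains $x_i$, so $x_i$ is safe for its class.

Fix $I\subseteq[k]$. A cluster $C_i$ and its points are *inside* if $i\in I$, and *outside* otherwise. A class is *open* if some $x_i$ with $i\notin I$ is safe for it, and *closed* otherwise. An outside point in a closed class is *trapped*. All trapped points are early.

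Define the *gain* of an open class to be its number of inside points, and the gain of a closed class $A$ to be $\max_{i\notin I}u(A,x_i)$. All gains are non-negative. Open classes contribute zero to (2), so the left side of (2) equals
$$\#\text{inside points}+\#\text{trapped points}-\text{total gain}.$$
There are at most $L|I|$ inside points. It suffices to show that the total gain is at least the number of trapped points.

Choose $i$ and $q$ to maximize the number $\tau$ of trapped points in $C_i\cap G_q$. We may assume $\tau>0$, so $i\notin I$. By (3) and Lemma 4(c),
$$\#\text{trapped points}\le kg\tau\le kg\eta\,|G_{q,t_i}|=\gamma\,|G_{q,t_i}|. \tag{4}$$
Let $C_a$ be the cluster containing $q$. It is hit, so $d(x_a,q)\le2$, and $x_a$ is safe for every class of $G_q$. One of these classes is closed, and hence $a\in I$.

*Case 1: some outside cluster $C_b$ is hit and meets $G_q$.* Then $q\in Y_{ab}$. Let $j=h(q)$, and let $Y$ be the set of points of $Y_{ab}$ of level at most $j$. These points are inside and lie within distance $4$ of $x_b$. By (1), every class $A$, open or closed, has gain at least $|A\cap Y|-\gamma|A|$. Summing over the classes of level at most $j$ and using Lemma 4(a,b), the total gain is at least
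$$\theta2^j-\gamma\Gamma2^j=\gamma\Gamma2^j\ge\gamma|G_q|\ge\gamma|G_{q,t_i}|.$$

*Case 2: no outside cluster that meets $G_q$ is hit.* Then $x_i=t_i$, and every outside point of $G_q$ is early. By Lemma 4(c), the set $Y$ of inside points of $G_{q,t_i}$ has size at least $(1-\eta)|G_{q,t_i}|$. Every class $A\subseteq G_q$ has gain at least $|A\cap Y|$, because $u(A,t_i)\ge|A\cap G_{q,t_i}|$. The total gain is therefore at least $|Y|\ge\gamma|G_{q,t_i}|$.

In both cases, (4) completes the proof. □

We can now state the main result of this section.

**Theorem 6.** *There is a randomized one-pass $(4+\varepsilon)$-approximation for balanced $k$-center with $\operatorname{poly}(k,\log n,1/\varepsilon)$ memory.*

*Proof.* By (1) and Lemmas 4 and 5, we have a $4$-test with error $5\delta$. Take $\delta=1/(15h)$ and apply Lemma 1. □

## 5 Lower Bounds at Factor Four

Our hard instances are graphs with positive integer edge lengths, and all vertices are input points. The metric *truncated at $c$* is the minimum of $c$ and the shortest-path distance. A *leaf* of a vertex is a new vertex joined only to it, by a unit edge. In a solution of cost below $c$, an isolated vertex needs a center that serves nothing else. By appending isolated vertices, each construction therefore extends to larger values of $k$.

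**Theorem 7.** *Let $k\ge5$ and $s\ge1$. A deterministic one-pass algorithm that stores at most $s$ points, and any number of bits, has factor at least $4$ on streams of length $10s+k+25$.*

*Proof.* We may assume $k=5$. Let $T=s+3$ and $L=2T$. The stream starts with two groups $G_1,G_2$ of $s+T$ points each. We report distance $2$ within a group and $4$ between groups. When $G_i$ has been processed, choose a set $K_i\subseteq G_i$ of size $s$ containing its stored points, and let $H_i=G_i\setminus K_i$.

Next come four vertices $a_1,a_2,c_0,c_1$ and their leaves. Points of the same group are joined by edges of length $2$. The vertex $a_i$ has unit edges to $K_i$, and has $L-1-s$ leaves. Each $c_\beta$ has edges of length $3$ to $K_1\cup K_2$, and has $L-1$ leaves. The unit edges so far form four *stars* of size $L$. In instance $z\in\{0,1\}$, we add unit edges from $c_z$ to $H_1\cup H_2$, and truncate the metric at $4$.

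Both instances agree with the reported distances. They also agree with each other outside $H_1\cup H_2$, since a path of length at most $3$ through this set only duplicates an edge from $c_z$ to some $K_i$. Hence the output is the same in both. In instance $z$, the centers $a_1,a_2,c_0,c_1,c_z$ have cost $1$.

Suppose that the output has cost at most $3$ in both instances. The leaves force a center in each star. Choose $i$ and $z$ such that the stars of $a_i$ and $c_z$ have one center each. In instance $z$, only these two centers can serve $H_i$ and the leaves of the two stars. These are $T+2L-2-s>2L$ points, a contradiction. □

For randomized algorithms, we hide the center $c_z$ among exponentially many candidates. We use the lower bound for the Index problem [15]: if Alice has a uniform string $w\in\{0,1\}^N$ and Bob has an independent uniform index, then Alice must send $\Omega(N)$ bits for Bob to find that bit of $w$ with probability $3/5$, even with shared randomness. A comparison with an unperturbed run, as below, is also used in [10].

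**Theorem 8.** *For all large $k$, every randomized one-pass algorithm with a factor below $4$ needs $2^{\Omega(k)}$ memory on some streams of length $2^{O(k)}$.*

*Proof.* We may assume $k=4m+3$. By Hoeffding's inequality, a word of $[4]^m$ agrees in more than $m/3$ positions with at most an $e^{-m/72}$ fraction of all words. A greedy choice thus gives a family $\mathcal F$ of $N=\lceil e^{m/72}\rceil$ subsets of $[4m]$, each of size $m$, with pairwise intersections of size at most $m/3$. Set $T=N+2$ and $L=NT+2$.

Choose $w\in\{0,1\}^{\mathcal F}$ and $U\in\mathcal F$ uniformly, and let $z=w_U$. The stream has three parts.

1. Groups $G_1,\dots,G_{4m}$ of $NT$ points each, with edges of length $2$ inside each group. For $i\in U$, a uniformly random set $H_i\subseteq G_i$ of size $T$ is *hidden*. For $i\notin U$, let $H_i=\emptyset$.
2. A *candidate* $c_V$ for each $V\in\mathcal F$, with edges of length $3$ to all points of $G_i$ for $i\in V$. The candidate $c_U$ also has unit edges to all hidden points.
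3. Vertices $a_1,\dots,a_{4m},b_0,b_1$ and their leaves. The vertex $a_i$ has unit edges to $G_i\setminus H_i$, and enough leaves to form a star $S_i$ of size $L$. The vertex $b_\beta$ has unit edges to the candidates $c_V$ with $w_V=\beta$, and has $L-N-1$ leaves. These form a star $S'_\beta$.

Truncate the metric at $4$. The $4m+2$ stars partition the points that are not hidden. Their middle vertices and $c_U$ form a solution of cost $1$, since $mT\le L$.

*A good solution reveals $z$.* Consider a solution of cost at most $3$ with no hidden center. The leaves force a center in each star, so exactly one star has two centers. We claim that it is $S'_z$.

Suppose not. At most two candidates of $S'_{1-z}$ are centers, and their sets differ from $U$. At least $m/3\ge2$ elements of $U$ avoid these sets. Choose such an element $i$ for which $S_i$ has only one center. A center within distance $3$ of $S_i\cup H_i$ lies in $S_i\cup S'_z$, or is a candidate $c_V$ with $i\in V$. Hence just two centers must serve $S_i$, $H_i$, and the leaves of $b_z$. These are $L+T+(L-N-1)>2L$ points, which proves the claim.

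*The algorithm rarely retains a hidden point.* Define an *ideal* metric by replacing the unit edge from each point of $H_i$ to $c_U$ with a unit edge to $a_i$, and keeping the leaves. It depends on $w$ and $U$, but not on the choice of the hidden sets.

The two metrics agree on pairs with no hidden point, because any path of length at most $3$ through a hidden point can be replaced by a single edge. They also agree on pairs of group points, except for two hidden points in different groups. So, with the same random bits, the real and ideal runs coincide unless the ideal run holds a point of some $H_i$ just after processing $G_i$. For an algorithm with memory $s$, this has probability at most $ms/N$.

If $s>N/(15m)$, we are done. Otherwise, the output of the ideal run reveals $w_U$ with probability at least $2/3-1/15=3/5$. Alice, who knows $w$, simulates the ideal run on the first two parts. She sends the state, the positions of the stored points, and the bits $w_V$ of the stored candidates. Bob, who knows $U$, can then finish the run. The message has $O(s\log n)$ bits, so $s=\Omega(N/\log n)$. Since $n=O(mN^2)$, the theorem follows. □

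## 6 A Lower Bound at Factor Six

In this section, we show that the first algorithm of Theorem 3 has the best possible factor. We build a gadget with two versions that a given deterministic algorithm cannot distinguish. The *linked* version has cost $1$ with $\kappa$ centers. In the *unlinked* version, every choice of $\kappa$ stored centers has cost $6$. In that version, one block of points can be served only by opening a candidate center, and the only candidates that could do this without harm elsewhere have been discarded.

Let $m$ be large, and fix a deterministic algorithm with memory $s=\lfloor2^{m/2}\rfloor$. Set $T=4^m$ and $L=2^{m+1}T$. The whole stream will have a fixed length $n=2^{O(m)}$.

### 6.1 The Gadget

There are $2m$ *units* $u\in[m]\times\{0,1\}$. Unit $u$ has *groups* $G(u,i,\alpha)$ of $T+s$ points, for $i\in[m]$ and $\alpha\in\{0,1\}$. It also has a *pool* $Q(u)$ of *candidates* $c(u,V)$, for $V\in\{0,1\}^m$.

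Outside the units there is a set $P$, which is divided into *blocks* $P_\omega$ of $T$ points, for $\omega\in\{0,1\}^m$. A string $w$ with one bit per block determines which units a block *accepts*. If $w_\omega=0$, then $P_\omega$ accepts all units. If $w_\omega=1$, it accepts only the units $(j,1-\omega_j)$, for $j\in[m]$.

The groups, the pools and $P$ are called *sites*. There are $\sigma=2m(2m+1)+1$ of them. Each site $X$ has a *lock* $D_X$ of $L+s$ points, two *hubs* $a_X,b_X$, and some leaves of $b_X$. For a group or a pool, these belong to the same unit as $X$. Candidates and hubs are *special* vertices. The locks, the groups and $P$ are called *cliques*.

The order of arrival is: the locks, the groups by increasing $i$, the set $P$, the candidates, the hubs, and the leaves. Each clique arrives contiguously. When a clique $Z$ has been processed, let $K(Z)$ consist of its stored points, completed to size $s$ by its earliest other points. The points of $K(Z)$ are *kept*, and the other points of $Z$ are *lost*.

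Both versions have the following edges. An edge to a set stands for edges to all of its points.

- **Length 1.** From $b_X$ to $K(D_X)$ and to its leaves. From $a_X$ to $X$ if $X$ is a pool, and to $K(X)$ otherwise.
- **Length 2.** Between any two points of one clique or one pool.
- **Length 3.** From $a_X$ to $K(D_X)$. From $c(u,V)$ to $K(P)$ and to $K(G(u,i,V_i))$ for all $i$.
- **Length 4.**
  - From $K(D_X)$ to $X$.
  - From $K(G(u,i,\alpha))$ to $G(u,i',\alpha')$, whenever $i'>i$.
  - From $K(D_{Q(u)})$ to all groups of $u$.
  - From $K(D_{Q(u)})$ and the kept points of the groups of $u$ to all blocks that accept $u$.
  - Between candidates of different pools.
- **Length 5.** From each special vertex to every other special vertex and every kept point.

When a clique point or a candidate arrives, we report its distance to each stored point as the length of the shortest edge between them, or as $6$ if there is none. These values are already determined at that time.

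Run the algorithm to the end of $P$ for each of the $2^{2^m}$ strings $w$. Record its state, the positions of its stored points, and the bits of $w$ for the blocks that meet $K(P)$. There are at most $4^s(n+1)^s<2^{2^m}$ records. So two different strings $w,w'$ have the same record. Choose $\omega^*$ on which they differ, and name them so that $w_{\omega^*}=0$ and $w'_{\omega^*}=1$. All points of $P_{\omega^*}$ are lost. The linked version uses $w$, and the unlinked version uses $w'$.

The units $(j,\omega^*_j)$ are *active*. Under $w$, every block accepts an active unit. Under $w'$, the block $P_{\omega^*}$ accepts only inactive units.

The two runs remain identical while the candidates arrive. After that, for each active unit $u$, choose a candidate $c(u,U^u)$ that is not stored, which is possible since $2^m>s$. Call it the *missing* candidate of $u$, and call the groups $G(u,i,U^u_i)$ *selected*.

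Let $h_X=s$ if $X$ is $P$ or a selected group, and let $h_X=|X|$ otherwise. Give $b_X$ exactly $L-2-s-h_X$ leaves. The total number of leaves does not depend on our choices. Finally, each lost point receives exactly one unit edge.

- **Linked version.** The lost points of a selected group are joined to the missing candidate of its unit. Those of any other group $X$ are joined to $a_X$. Each lost point of $P$ is joined to the missing candidate of an active unit that its block accepts. In each lock $D_X$, exactly $L-1-h_X$ lost points are joined to $a_X$, and the rest to $b_X$.
- **Unlinked version.** The lost points of each site $X$ are joined to $a_X$, and those of $D_X$ to $b_X$.

In both versions, the metric is truncated at $6$.

### 6.2 Analysis

**Lemma 9.** *The two versions have the same distances between vertices that are not lost, and each version agrees with the distances reported in its run. Hence the algorithm ends both versions with the same state, the same stored points, and the same distances among them.*

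*Proof.* The vertices that are not lost induce the same graph $H$ in both versions. Consider a path of length at most $5$ between distinct $x,y\in H$ whose interior is non-empty and consists of lost points. The interior lies in one clique $Z$. We replace the path by a path in $H$ that is no longer.

If neither end edge has length $1$, then both have length $2$, and $x,y\in K(Z)$ are joined directly. Otherwise, say that the edge at $x$ has length $1$, so $x$ is special. If the path has length $5$, we use the edge $xy$ of length $5$. The remaining sequences of edge lengths are $(1,2)$ and $(1,2,1)$. In the first case, $y\in K(Z)$, and $x$ has an edge of length at most $3$ to $K(Z)$. In the second, $x$ and $y$ are candidates of different pools or the two hubs of one site, and $H$ joins them with length $4$. Thus $H$ determines all truncated distances between its vertices.

Now let $y$ be an arriving candidate or clique point, and let $x$ be stored at that time. We show that no path from $x$ to $y$ is shorter than the reported value. This is clear within a clique or a pool, since these contain no unit edges.

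If $y$ is a candidate, we may work in $H$. There, a path from $y$ with at least two edges and length at most $4$ ends at a hub, in the pool $Q$ of $y$, or in $K(D_Q)$ with length exactly $4$. Hubs have not yet arrived, so none of these paths contradicts a reported value.

It remains to consider a clique point $y$ and a kept point $x$ of an earlier clique. Take a path of length at most $5$ between them. If it has no special vertex, then its edges have even lengths and one has length $4$, so it is the edge $xy$. Otherwise, let $z$ be its last special vertex. The path enters the clique of $y$ immediately after $z$. By inspection of $H$, the special vertices within distance $4$ of $x$ are the following.

- If $x\in K(D_X)$: the hub $b_X$ at distance $1$, the hub $a_X$ at distance $3$, and, if $X$ is a pool, its candidates at distance $4$.
- If $x\in K(G)$ with $G=G(u,i,\alpha)$: the hub $a_G$ at distance $1$, the candidates $c(u,V)$ with $V_i=\alpha$ at distance $3$, and $a_{Q(u)}$ at distance $4$.

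Suppose that $z$ is a hub of a site $X$. Then $y\in X\cup D_X$. By the order of arrival, the only possibility is $x\in K(D_X)$, $z=a_X$ and $y\in X$.

Suppose instead that $z$ is a candidate of a unit $u$. Then the path ends with a unit edge from $z$ to $y$, so $z$ is missing. The point $y$ lies in a selected group of $u$ or in a block that accepts $u$. The point $x$ lies in $K(D_{Q(u)})$ or in an earlier selected group of $u$.

In both cases the path has length at least $4$, and there is an edge $xy$ of length $4$. □

Let $\kappa=2\sigma+m$.

**Lemma 10.** *The linked version has cost $1$ with $\kappa$ centers. The unlinked version has cost $1$ with $3\sigma$ centers.*

*Proof.* In the linked version, each hub together with its unit neighbors forms a set of exactly $L$ points. The $m$ missing candidates serve the remaining points, each taking at most $mT+2^mT\le L$ of them. In the unlinked version, one center at $a_X$ serves $X\cup\{a_X\}$, and two centers at $b_X$ serve $D_X$, $b_X$ and its leaves. □

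**Lemma 11.** *The unlinked version has no solution of cost at most $5$ with at most $\kappa$ centers, none of which is lost or missing.*

*Proof.* Suppose that there is one. The *zone* of a site $X$ consists of $K(D_X)$, its two hubs, and its leaves. The *ballast* of $X$ consists of the lost points of $D_X$ and the leaves. It has $2L-(2+s+h_X)>L$ points. Following the paths of length at most $5$ gives three restrictions.

1. The ballast of $X$ can be served only from the zone of $X$.
2. A lost point of $G=G(u,i,\alpha)$ can be served only from $K(G)$, from the zones of $G$ and $Q(u)$, from the kept points and zones of the groups $G(u,i',\cdot)$ with $i'<i$, or from a candidate $c(u,V)$ with $V_i=\alpha$.
3. A point of $P_{\omega^*}$ can be served only from $K(P)$, from the zone of $P$, from an inactive unit, or from a candidate.

By the first restriction, every zone has at least two centers. Let $\rho=(2m+1)(2s+2)+2^m$. For large $m$ we have $T>(m+1)\rho$. If $\mathcal X$ is a set of sites of one unit that includes exactly $e$ unselected groups, then
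$$\text{the total ballast of }\mathcal X\text{ is at least }\ 2L|\mathcal X|-\rho-eT. \tag{5}$$

The ballast of a unit and the $2mT$ lost points of its groups must be served inside that unit. By (5), these are at least $2L(2m+1)-\rho$ points in an inactive unit, and more than $2L(2m+1)$ points in an active unit. Each active unit therefore has a center in addition to two per zone. This accounts for all $\kappa$ centers. In particular, $K(P)$ has no center, and each inactive unit has at most $\rho$ capacity left for $P$. The zone of $P$ has at most $2s+2\le\rho$ capacity left.

Since $|P_{\omega^*}|=T>(m+1)\rho$, some candidate $c(u,V)$ of an active unit is a center. It is the additional center of $u$, so all other centers of $u$ lie in its zones, two in each. It is not missing, so $V\ne U^u$. Let $i$ be the first index with $V_i\ne U^u_i$.

Let $\mathcal X$ consist of $Q(u)$, the group $G(u,i,U^u_i)$, and all groups $G(u,i',\cdot)$ with $i'<i$. It includes $i-1$ unselected groups. Consider the $iT$ lost points of these unselected groups and of $G(u,i,U^u_i)$. By the second restriction and the choice of $i$, the center $c(u,V)$ serves none of them. So they are served from the zones of $\mathcal X$. By (5), these zones must serve at least
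$$2L|\mathcal X|-\rho-(i-1)T+iT>2L|\mathcal X|$$
points with $2|\mathcal X|$ centers, a contradiction. □

**Theorem 12.** *For all large $k$, every deterministic one-pass algorithm with a factor below $6$ needs $2^{\Omega(k^{1/4})}$ memory on some streams of length $2^{O(k^{1/4})}$.*

*Proof.* By appending isolated vertices, we may assume $k=(\sigma+1)\kappa+\sigma=\Theta(m^4)$. Consider an algorithm with memory $\lfloor2^{m/2}\rfloor$. We present $\sigma+1$ gadgets one after another, at mutual distance $6$. Each gadget is constructed from the memory contents left by the previous ones. By Lemma 9, these contents do not depend on which versions were used, and neither does the final output.

Since $k<(\sigma+1)(\kappa+1)$, the output has at most $\kappa$ centers in some gadget. Make this gadget unlinked and all the others linked. By Lemma 10, the resulting instance has cost $1$ with $\sigma\kappa+3\sigma\le k$ centers. The output contains no lost or missing point, so it has cost $6$ by Lemma 11. □

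## 7 Conclusion

In the distance-oracle model with $\operatorname{poly}(k,\log n)$ memory and unrestricted time, the one-pass approximation threshold for balanced $k$-center with soft capacities is $6$ for deterministic algorithms and $4$ for randomized ones. Without capacities, both thresholds are $2$.

We have not determined the best factors for polynomial-time algorithms, or the best randomized factor when the memory may be exponential in $k$. For fixed factors strictly between $4$ and $6$, there is also a gap between our deterministic memory bounds of $2^{\Omega(k^{1/4})}$ and $O(2^k\log n)$.
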